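# Detection Limits for Strong Signals in High Dimensional Log-Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Guo (2014) argued that an unbounded inverse link reduces the power of the test of Goeman et al. (2011), and proposed a $U$-statistic as a remedy. We ask how much of the loss caused by the log link any test can avoid. We study Poisson-type regression with $p$ standard Gaussian covariates, a nonnegative intercept and coefficient norm $s\to\infty$. The null hypothesis states only that the nonnegative response has a given constant conditional mean, equal to its marginal mean under the alternative. For $s^2\le(8-\varepsilon)\log n$, the largest dimension at which the signal is detectable has the exact order $n^2s^{-3}e^{-s^2/8}$. Stronger signals are thus harder to detect in the minimax sense. For $s^2\ge8\log n$, no test has asymptotic power beyond its size in any dimension. When $s^2\sim2\theta^2\log n$ with $0<\theta<2$ and $p$ grows polynomially, the two existing tests fail at a common exponent of $p$, strictly below the optimal one. A new test attains the optimal order and is valid in finite samples with no moment condition beyond the mean. For $s^2\le(2-\varepsilon)\log n$, the same limit holds with an unknown intercept, under a weak tail condition on the null.

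**Key words:** Conditional Mean; Detection Boundary; Generalized Linear Model; High Dimensional Covariates; Non-monotone Power; $U$-statistics.

## 1. INTRODUCTION

Log-linear regression is the standard generalized linear model for counts. In applications such as gene-set testing, one asks whether a long vector of covariates has any effect on the mean count. Counts are often over-dispersed for reasons unrelated to this question, so a test should keep its level whatever the distribution of the response around its mean.

Goeman et al. (2011) gave a test based on a ratio of quadratic forms, which can be used when the dimension $p$ exceeds the sample size $n$. Chen and Guo (2014), published in revised form as Guo and Chen (2016), studied it with diverging $p$. They attributed a loss of power under unbounded inverse links to the denominator of the ratio, and proposed to studentize the numerator instead. Later tests adapt to sparsity (Wu et al., 2019) or allow high dimensional nuisance parameters (Chen et al., 2023). Zhang et al. (2018) and Lundborg et al. (2024) test conditional mean independence without a parametric model. As far as we know, none of these analyses locates the point at which a large linear predictor destroys the power under the log link.

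Detection boundaries in regression usually describe how *weak* a detectable signal can be; see Ingster et al. (2010) and Arias-Castro et al. (2011). Particular tests are also known to fail against *strong* signals. Hauck and Donner (1977) found this for the Wald test. For quadratic-form tests, Mikusheva and Sun (2022) and Sunada et al. (2026) traced such failures to inflated variance estimates and repaired them by cross-fitting. At the other extreme, Bahadur and Savage (1956) showed that an unrestricted mean cannot be tested at all. Their argument does not exclude testing a given mean of a nonnegative response, which is the problem considered here.

This paper separates the part of the loss under the log link that is due to the statistic from the part that no test can avoid. We take Gaussian covariates, a nonnegative intercept, and a linear predictor with standard deviation $s\to\infty$. We first find the exponent of $p$ at which the tests of Goeman et al. and of Chen and Guo stop working, and show that it is the same for both. We then prove a lower bound for all tests that are valid under the mean restriction alone, and construct a test that matches it, including the logarithmic factors. For $s^2\le(8-\varepsilon)\log n$ and a given null mean, the boundary is
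$$
p\asymp n^2s^{-3}e^{-s^2/8}.
$$
For example, when $s^2\sim2\log n$, both existing tests fail at $p=n^{\kappa}$ for every $\kappa>0$, whereas detection is possible for every $\kappa<7/4$.

Section 2 describes the model and the existing tests, and Section 3 analyzes their power. Section 4 gives the bound for all tests. The new test is proposed in Section 5 and extended to an unknown intercept in Section 6. Section 7 discusses the scope of the results. Proofs are in the Appendix.

## 2. MODELS AND EXISTING TESTS

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$. Under the alternative $P_{b,\beta}$,
$$
Y\mid X\sim F_{\lambda},\qquad \lambda=\exp(b+X^{\mathrm T}\beta),\tag{2.1}
$$
where $\{F_\lambda:\lambda>0\}$ is a family of distributions. Write $s=\|\beta\|$. The quantities $p$, $b$ and $\beta$ may depend on $n$. We use the following assumptions.

**Assumption 2.1.** $X\sim N(0,I_p)$.

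**Assumption 2.2.** $F_\lambda$ is supported on $[0,\infty)$, has mean $\lambda$, and has variance at most $C_0\lambda$ for a constant $C_0$.

**Assumption 2.3.** $b\ge0$, and $s\to\infty$ as $n\to\infty$.

Assumption 2.2 covers the Poisson and the Negative Binomial models of Chen and Guo (2014), with $C_0=1$ and $C_0=2$. The condition $b\ge0$ says that the median of $\lambda$ is at least one. The marginal mean of $Y$ is
$$
\mu=\exp(b+s^2/2).
$$

The null hypothesis is
$$
H_0:\ E(Y\mid X)=\mu .
$$
We write $\mathscr P_0(\mu)$ for the set of all laws with $X\sim N(0,I_p)$ and $Y\ge0$ that satisfy $H_0$. This is the global hypothesis that the regression coefficients equal $(\log\mu,0)$, with the variance function left free. Matching the means and freeing the variance ensure that the responses alone cannot decide the question.

Throughout, $\phi$ and $\bar\Phi$ are the standard normal density and upper tail, $z_x=\bar\Phi^{-1}(x)$, and $\alpha\in(0,1/4)$ is fixed.

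Both existing tests use residuals $w_i=Y_i-\hat\mu$. We allow three choices: $\hat\mu=\mu$ for testing $H_0$, $\hat\mu=\bar Y$ when the intercept is a nuisance parameter, and $\hat\mu=1$ for testing $\beta=0$ in a model without intercept. The quasi-likelihood weights are constant under these hypotheses and cancel. Define
$$
U_n=\frac1n\sum_{i\ne j}w_iw_jX_i^{\mathrm T}X_j,\qquad
A_n=\frac1n\sum_iw_i^2\|X_i\|^2,\qquad
\widehat R_n=\frac{\sum_{i\ne j}w_i^2w_j^2(X_i^{\mathrm T}X_j)^2}{n(n-1)}.
$$
The test of Chen and Guo rejects if $U_n>z_\alpha(2\widehat R_n)^{1/2}$.

The test of Goeman et al. rejects for large $\widehat S_n=1+U_n/A_n$. Its critical value is the upper $\alpha$-quantile of $\widehat S_n$, given the covariates, when the residuals are replaced by independent standard normal variables. These variables are centered if the intercept is fitted. Chen and Guo also give a plug-in critical value for $\widehat S_n$, namely $1+z_\alpha(2\widehat R_n)^{1/2}/A_n$. That version coincides with their own test and needs no separate treatment.

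## 3. PROPERTIES OF THE EXISTING TESTS

We analyze both tests on the scale
$$
\frac{s^2}{2\log n}\to\theta^2,\qquad \frac{\log p}{\log n}\to\kappa,\qquad \theta,\kappa\in(0,\infty).\tag{3.1}
$$
Ordinary designs reach this scale. In the simulations of Chen and Guo (2014), if the five nonzero coefficients share a sign, $\mathrm{var}(X^{\mathrm T}\beta)$ averages $28/3$ over the random moving average weights. Their two sample sizes give $2\log n=8.8$ and $10.6$. They confined the conditional mean to $[1,55]$, which removes the tail studied here.

Let $\Omega_{\mathrm G}$ and $\Omega_{\mathrm{CG}}$ be the powers of the two tests at $P_{b,\beta}$, and define
$$
\kappa_1(\theta)=\begin{cases}2-4\theta^2,&0<\theta\le1/2,\\ 4(1-\theta)^2,&1/2<\theta<1,\\ 0,&\theta\ge1.\end{cases}
$$

**Theorem 1.** *Suppose Assumptions 2.1–2.3 and (3.1) hold, and let $\hat\mu$ be $\mu$, $\bar Y$ or $1$.*

*(a) If $\kappa<\kappa_1(\theta)$, then $\Omega_{\mathrm G}\to1$ and $\Omega_{\mathrm{CG}}\to1$.*

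*(b) If $\kappa>\kappa_1(\theta)$, then $\limsup\Omega_{\mathrm G}\le\alpha$ and $\limsup\Omega_{\mathrm{CG}}\le3.18\,\alpha$.*

The sums $\sum Y_i$ and $\sum Y_i^2$ behave like partition functions of the random energy model of Derrida (1981). They become dominated by their largest terms at $\theta=1$ and $\theta=1/2$, respectively. The effective sample size $n_e=(\sum Y_i)^2/\sum Y_i^2$ has exponent $\kappa_1(\theta)/2$, and both tests need $p$ to be smaller than $n_e^2$.

Removing $A_n$ therefore does not move the boundary. The signal is lost in the numerator itself. In case (b), the proof shows that $U_n$, scaled by a function of the responses, has the same conditional normal limit as when $Y$ is independent of $X$.

## 4. A BOUND FOR ALL TESTS

We next ask how much of this loss is unavoidable. Define
$$
m_n=ns^{-1}e^{-s^2/8},\qquad p_n^*=nm_n/s^2=n^2s^{-3}e^{-s^2/8}.
$$
As $s\to\infty$, $m_n$ has the order of $n\bar\Phi(s/2)$, the expected number of observations whose conditional mean exceeds $\mu$.

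Let $\mathscr P_0(b,s)$ consist of the laws in $\mathscr P_0(\mu)$ under which $Y$ has the same marginal distribution as under $P_{b,\beta}$. For a test $\psi$, let $\alpha(\psi)$ be the supremum of its rejection probability over $\mathscr P_0(b,s)$. Let $\bar\Omega(\psi)$ be its power averaged uniformly over the sphere $\|\beta\|=s$.

**Theorem 2.** *Suppose Assumptions 2.1 and 2.2 hold. For all $n$, $p$, $b$ and $s>0$, and every test $\psi$:*

*(a) $E_{b,\beta}(\psi)\le\alpha(\psi)+2m_n$ for every $\beta$ with $\|\beta\|=s$;*

*(b) if $p\ge n+2$, then $\bar\Omega(\psi)\le\alpha(\psi)+15\{p_n^*/(p-n)\}^{1/2}$.*

By (a), a signal with $s^2\ge8\log n$ is asymptotically undetectable, even with one covariate. Both bounds hold when the marginal distribution of $Y$ is known. They therefore persist under any condition on that marginal which the alternative itself satisfies.

The null laws used in the proof are explicit. Put $L(z)=\exp(sz-s^2/2)$. For a unit vector $v$, define $Q_v$ by
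$$
Y\mid X\sim\frac1{1+L}\,F_{\mu L}+\frac L{1+L}\,F_{\mu/L},\qquad L=L(X^{\mathrm T}v).\tag{4.1}
$$
The first component is the alternative with $\beta=sv$, and the mixture has mean exactly $\mu$. The second component reflects the index $X^{\mathrm T}v$ about $s/2$, with the acceptance probability of Barker (1965). Reflections are rare and typically move the index by only $O(1/s)$. These two facts produce the factors $m_n$ and $s^{-2}$ in $p_n^*$.

A slightly weaker bound holds for any link. In the following proposition, $\mu$, $\alpha(\psi)$ and $\bar\Omega(\psi)$ refer to the modified model.

**Proposition 1.** *Suppose Assumptions 2.1 and 2.2 hold, and replace the exponential in (2.1) by a positive function $g$ with $\mu=E\{g(b+X^{\mathrm T}\beta)\}<\infty$. Let $a=\mathrm{pr}\{g(b+X^{\mathrm T}\beta)>\mu\}>0$. If $p\ge n+2$, every test satisfies*
$$
\bar\Omega(\psi)\le\alpha(\psi)+12\,n\left\{\frac{a\log(e/a)}{p-n}\right\}^{1/2}.
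$$

An unbounded inverse link is thus costly whenever it places almost all conditional means below their average.

## 5. A NEW PROPOSAL

The new test uses an inequality implied by $H_0$. Let
$$
a=\mathrm{pr}(Y>2\mu),\qquad \eta=E(X\mid Y>2\mu).
$$
Define $M(x)=\phi(z_x)/x$ for $0<x<1$ and $M(x)=0$ for $x\ge1$. Thus $M(x)$ is the mean of the upper $x$-fraction of a standard normal distribution, and $M$ is nonincreasing.

Under $H_0$, Markov's inequality gives $\mathrm{pr}(Y>2\mu\mid X)\le1/2$. The large responses must then be spread over a region of Gaussian measure at least $2a$, and this forces
$$
\|\eta\|\le M(2a).\tag{5.1}
$$
This is the Gaussian form of the level-one inequality; see Talagrand (1996) and O'Donnell (2014). Under the alternative, the large responses nearly fill a half-space, so $\|\eta\|$ is close to $M(a)$. The gap $M(a)-M(2a)$ has order $1/s$.

Only about $m_n$ observations are available to estimate $\eta$. Its direction, however, can be learned from the bulk of the sample. Under (2.1), the covariate means of all response slices are parallel to $\beta$, as in sliced inverse regression (Li, 1991).

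Take four disjoint blocks $I_0,\dots,I_3$ of $k=\lfloor n/4\rfloor$ observations each.

1. Let $t_0$ be the $\lceil3k/4\rceil$th smallest response in $I_0$.

2. For $j=1,2$, compute $\hat\nu_j=k^{-1}\sum_{i\in I_j}1(Y_i>t_0)X_i$. Define $\bar r>0$ by
$$
\bar r^2=(\hat\nu_1^{\mathrm T}\hat\nu_2)_++k^{-1}\{3(k+p)/\alpha\}^{1/2}.
$$

3. Let $N$ be the number of $i\in I_3$ with $Y_i>2\mu$. If $N=0$, accept $H_0$. Otherwise let $\hat\eta$ be the average of the corresponding $X_i$. Let $\underline a$ be the exact binomial lower confidence limit, which solves $\mathrm{pr}\{\mathrm{Bin}(k,\underline a)\ge N\}=\alpha/3$.

The proposed test rejects $H_0$ if
$$
\hat\nu_1^{\mathrm T}\hat\eta>\bar r\,M(2\underline a)+\left[\frac3{\alpha N}\left\{12\log\frac2{\underline a}+\frac{2p}k\right\}\right]^{1/2}.\tag{5.2}
$$
It uses the null mean $\mu$, but neither $s$ nor the family $F_\lambda$.

**Theorem 3.** *Let $n\ge4$ and $\mu>0$. Under every law with $X\sim N(0,I_p)$, $Y\ge0$ and $E(Y\mid X)\le\mu$, the test (5.2) rejects with probability at most $\alpha$. This also holds conditionally on block $I_0$.*

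**Theorem 4.** *Suppose Assumptions 2.1–2.3 hold, $m_n/s^4\to\infty$ and $p/p_n^*\to0$. Then the power of the test (5.2) tends to one, uniformly over $\|\beta\|=s$.*

The condition $m_n/s^4\to\infty$ holds if $s^2\le(8-\varepsilon)\log n$ for a fixed $\varepsilon>0$. It implies $p_n^*/n\to\infty$, so Theorems 2–4 combine as follows.

**Corollary 1.** *Suppose Assumptions 2.1–2.3 hold and $m_n/s^4\to\infty$. If $p/p_n^*\to0$, there is a test of level $\alpha$ over $\mathscr P_0(\mu)$ whose power tends to one uniformly over $\|\beta\|=s$. If $p/p_n^*\to\infty$, every test of level $\alpha$ over $\mathscr P_0(\mu)$ has $\limsup\bar\Omega(\psi)\le\alpha$.*

On the scale (3.1), the optimal exponent is $\kappa_2(\theta)=2-\theta^2/4$ for $\theta<2$. Table 1 compares it with $\kappa_1(\theta)$. For $1\le\kappa<2$, the critical value of $\|\beta\|$ for the proposed test is asymptotically four times that for the existing tests.

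**Table 1.** Critical values of $\log p/\log n$.

| $\theta$ | 0.25 | 0.5 | 0.75 | 1 | 1.5 |
|---|---|---|---|---|---|
| Both existing tests | 1.75 | 1 | 0.25 | 0 | 0 |
| Proposed test (optimal) | 1.98 | 1.94 | 1.86 | 1.75 | 1.44 |

## 6. TEST WITH NUISANCE PARAMETER

When the intercept is a nuisance parameter, the hypothesis is that $E(Y\mid X)$ equals some positive constant. A tail condition is now needed. As in Bahadur and Savage (1956), very large responses of negligible probability could otherwise raise the conditional mean to a common level.

Let $\bar Y_0$ be the average response in $I_0$. We require only that it is unlikely to miss half of the mean:
$$
\mathscr P_0^\circ=\Big\{P\in\bigcup_{\mu>0}\mathscr P_0(\mu):\ \mathrm{pr}_P\{\bar Y_0<E_P(Y)/2\}\le1/\log n\Big\}.
$$
By Chebyshev's inequality, the condition holds whenever $\mathrm{var}(Y)\le kE^2(Y)/(4\log n)$. We use the test (5.2) with $2\bar Y_0$ in place of $\mu$.

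**Theorem 5.** *For $n\ge4$, the modified test has size at most $\alpha+1/\log n$ over $\mathscr P_0^\circ$. Suppose also that Assumptions 2.1–2.3 hold and $s^2\le(2-\varepsilon)\log n$ for a fixed $\varepsilon>0$.*

*(a) If $p/p_n^*\to0$, its power tends to one, uniformly over $\|\beta\|=s$.*

*(b) If $p/p_n^*\to\infty$, every sequence of tests with asymptotic size at most $\alpha$ over $\mathscr P_0^\circ$ has $\limsup\bar\Omega(\psi)\le\alpha$.*

An unknown intercept therefore leaves the boundary unchanged for $\theta<1$. This includes the whole range in which $\kappa_1(\theta)>0$.

## 7. DISCUSSION

The log link has two separate costs. The drop of the exponent from $2$ to $\kappa_2(\theta)$ is the price of validity under the mean restriction alone. The further drop to $\kappa_1(\theta)$ comes from the form of the existing statistics and can be avoided.

The first cost disappears if the null is strengthened to independence of $Y$ and $X$. By (A.4) below, rejecting when $\hat\nu_1^{\mathrm T}\hat\nu_2>k^{-1}\{(k+p)/\alpha\}^{1/2}$ then has level $\alpha$. By (A.6), this test is consistent under Assumptions 2.1–2.3 whenever $p=o(n^2)$, however fast $s$ grows.

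The results rely on Gaussian covariates. Theorems 2–5 extend to a known nonsingular covariance matrix by standardizing $X$, but we do not treat an unknown one. We have not determined the limiting power when $p\asymp p_n^*$. Nor have we settled the window $s^2=8\log n-O(\log\log n)$ left between Theorem 2(a) and Theorem 4. The constants in (5.2) come from Chebyshev's inequality and are conservative, and we have not studied the test numerically.

## APPENDIX

Under $P_{b,\beta}$, put $v=\beta/s$, $Z_i=X_i^{\mathrm T}v$ and $\lambda_i=e^{b+sZ_i}$. The vectors $X_i-Z_iv$ are standard Gaussian on $v^\perp$ and independent of all the $(Y_i,Z_i)$. We write $R_n=n^{c+o_p(1)}$ if $R_n>0$ with probability tending to one and $\log R_n/\log n\to c$ in probability. Total variation distance is denoted by $\mathrm{TV}$, and $C$ is a constant that may change between lines. We begin with four lemmas.

**Lemma A.1.** *Let $f(t)=1+t^2$ for $0<t\le1$ and $f(t)=2t$ for $t>1$. Under the conditions of Theorem 1,*
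$$
\sum_iY_i^q=e^{qb}n^{f(q\theta)+o_p(1)}\quad(q=1,2),\qquad \sum_iY_iZ_i=e^bn^{f(\theta)+o_p(1)}.
$$

*Proof.* This is the usual free energy calculation for the random energy model. Put $x_i=Z_i/(2\log n)^{1/2}$ and $t_n=qs/(2\log n)^{1/2}\to q\theta$, so that $\lambda_i^q=e^{qb}n^{2t_nx_i}$.

If $t_n\le1$, Markov's inequality gives $\sum n^{2t_nx_i}=O_p(n^{1+t_n^2})$. If $t_n>1$, then $\sum n^{2t_nx_i}\le(\sum n^{2x_i})^{t_n}=O_p(n^{2t_n})$. Since $E(Y_i^q\mid X_i)\le C(1+\lambda_i^q)$ and $b\ge0$, the upper bound for $\sum Y_i^q$ follows.

For the lower bound, fix $x\in(0,1)$. On $\{x_i>x\}$ we have $\mathrm{pr}(Y_i\ge\lambda_i/2\mid X_i)\ge1-4C_0/\lambda_i\ge1/2$ for large $n$. The number of $i$ with $x_i>x$ and $Y_i\ge\lambda_i/2$ is therefore binomial with mean $n^{1-x^2+o(1)}$. These indices contribute at least $e^{qb}n^{1-x^2+2q\theta x+o_p(1)}$. Now let $x\uparrow\min(q\theta,1)$.

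The same indices give the lower bound for $\sum Y_i(Z_i)_+$. The upper bound holds because $\max Z_i^2=O_p(\log n)$. Finally, $E\sum Y_i(Z_i)_-\le ne^b$, which is negligible since $f(\theta)>1$. $\square$

**Lemma A.2.** *Let $\xi_1,\dots,\xi_n$ be independent $N(0,I_d)$ vectors, with $n,d\to\infty$, and let $G_{ij}=\xi_i^{\mathrm T}\xi_j/\sqrt d$. For constants with $\sum_{i<j}c_{ij}^2=1$, put*
$$
T_1=\sum_{i<j}c_{ij}G_{ij},\qquad T_2=\sum_{i<j}c_{ij}^2G_{ij}^2.
$$
*Uniformly in the constants, $T_1\to N(0,1)$ in distribution, $T_2+T_2^{-1}=O_p(1)$, and $\limsup\mathrm{pr}(T_1\ge zT_2^{1/2})\le3.18\,\bar\Phi(z)$ for each $z>0$.*

*Proof.* It suffices to consider an arbitrary sequence of arrays. Any linear combination $\sum a_{ij}G_{ij}$ is a normalized sum of $d$ independent copies of a centered Gaussian quadratic form. That form has variance $\sum a_{ij}^2$ and kurtosis at most $15$. Lyapunov's theorem therefore gives asymptotic normality of every such combination, including $T_1$.

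List the pairs as $e_1,e_2,\dots$ in decreasing order of $|c_e|$. Pass to a subsequence along which $c_{e_l}\to c_l$ for every $l$, and put $c_0^2=1-\sum_{l\ge1}c_l^2$. For fixed $r$, the Cramér–Wold device shows that $G_{e_1},\dots,G_{e_r}$ and $\sum_{l>r}c_{e_l}G_{e_l}$ converge jointly to independent normal variables.

We have $\mathrm{var}(G_e^2)=2+6/d$. The covariance of $G_e^2$ and $G_{e'}^2$ is $2/d$ if the pairs share one index, and zero if they are disjoint. Since $c_{e_l}^2\le1/l$,
$$
\mathrm{var}\Big(\sum_{l>r}c_{e_l}^2G_{e_l}^2\Big)\le8/r+2/d.
$$
Letting $r\to\infty$ gives
$$
(T_1,T_2)\to\Big(c_0\zeta_0+\sum_{l\ge1}c_l\zeta_l,\ \ c_0^2+\sum_{l\ge1}c_l^2\zeta_l^2\Big)
$$
in distribution, where the $\zeta_l$ are independent standard normal. The second coordinate is positive and finite almost surely, which proves the second claim.

Given $(|\zeta_l|)_{l\ge1}$, the limit of $T_1/T_2^{1/2}$ is a weak limit of sums $\sum a_l\epsilon_l$ with independent symmetric signs $\epsilon_l$ and $\sum a_l^2\le1$. Bentkus and Dzindzalieva (2015) proved that every such sum satisfies $\mathrm{pr}(\sum a_l\epsilon_l\ge z)\le c_*\bar\Phi(z)$, where $c_*=\{4\bar\Phi(\sqrt2)\}^{-1}<3.18$. The bound passes to weak limits because $\bar\Phi$ is continuous. The portmanteau theorem gives the last claim. $\square$

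**Lemma A.3.** *For $z\in\mathbb R^n$, let $\Pi_z$ be the law of $\mathbb X=zv^{\mathrm T}+\mathbb G(I_p-vv^{\mathrm T})$. Here $v$ is uniform on the unit sphere and $\mathbb G$ is an independent $n\times p$ standard Gaussian matrix. If $p\ge n+2$, then*
$$
\mathrm{TV}(\Pi_z,\Pi_{z'})\le\frac{\|z-z'\|\,\|z+z'\|}{(p-n)^{1/2}}.
$$

*Proof.* The law $\Pi_z$ is invariant under right multiplication by orthogonal matrices. Hence $\mathbb X$ has the law of $(\mathbb X\mathbb X^{\mathrm T})^{1/2}H$, where $H$ is an independent uniformly distributed matrix with orthonormal rows. It is thus enough to compare the laws of $\mathbb X\mathbb X^{\mathrm T}=zz^{\mathrm T}+W$, where $W$ is an $n\times n$ standard Wishart matrix with $p-1$ degrees of freedom.

Consider adding $tuu^{\mathrm T}$ to $W$ for a unit vector $u$. By rotation, take $u$ to be the first coordinate vector. The scalar Schur complement $W_{11}-W_{12}W_{22}^{-1}W_{21}$ is $\chi^2_{p-n}$ and independent of $(W_{12},W_{22})$ (Muirhead, 1982, Theorem 3.2.10). The addition shifts this variable by $t$ and leaves $(W_{12},W_{22})$ unchanged. For $j\ge2$, the $\chi^2_j$ density is unimodal and, by Stirling's bound, at most $j^{-1/2}$. Therefore
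$$
\mathrm{TV}(W,W+tuu^{\mathrm T})\le|t|(p-n)^{-1/2}.
$$

The matrix $zz^{\mathrm T}-z'z'^{\mathrm T}$ has at most two nonzero eigenvalues, given by
$$
\tfrac12\{(z-z')^{\mathrm T}(z+z')\pm\|z-z'\|\,\|z+z'\|\}.
$$
Their absolute values sum to $\|z-z'\|\,\|z+z'\|$. The triangle inequality and the translation invariance of $\mathrm{TV}$ complete the proof. $\square$

**Lemma A.4.** *Suppose Assumptions 2.1 and 2.2 hold. For $t=e^{b+sz}$ and $0<\delta\le1/2$,*
$$
\mathrm{pr}\{1(Y>t)\ne1(Z>z)\}\le\mathrm{pr}(|Z-z|\le2\delta/s)+\frac{2C_0}{\delta^2t}.
$$

*Proof.* If $|Z-z|>2\delta/s$, then $|\lambda-t|\ge\delta t$. The indicators can differ only if $|Y-\lambda|\ge|\lambda-t|$. By Chebyshev's inequality, this has conditional probability at most $C_0\lambda/(\lambda-t)^2\le C_0(1+\delta)/(\delta^2t)$. $\square$

**Proof of Theorem 1**

Let $d=p-1$ and write $X_i^{\mathrm T}X_j=Z_iZ_j+\sqrt d\,G_{ij}$. Define
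$$
\sigma^2=\sum_{i<j}w_i^2w_j^2,\qquad c_{ij}=\frac{w_iw_j}\sigma,\qquad \omega=\frac{\sqrt2\,\sigma}{\sum w_i^2}\le1,\qquad
\Lambda=\frac{(\sum w_iZ_i)^2-\sum w_i^2Z_i^2}{2\sigma\sqrt d}.
$$
Lemma A.2 applies conditionally on the $(Y_i,Z_i)$, and $nU_n=2\sigma\sqrt d\,(\Lambda+T_1)$. Since $\kappa>0$, we have $\max Z_i^2=o_p(\sqrt d)$ and $\max|\,\|X_i\|^2/p-1|=o_p(1)$. Consequently,
$$
\frac{U_n}{(2\widehat R_n)^{1/2}}=\frac{(1-n^{-1})^{1/2}(\Lambda+T_1)}{T_2^{1/2}+o_p(1)},\qquad
(p/2)^{1/2}(\widehat S_n-1)=\omega(\Lambda+T_1)\{1+o_p(1)\}.\tag{A.1}
$$

We first locate the simulated critical value. Let $\mathbb A$ be the matrix $(X_i^{\mathrm T}X_j)$ with its diagonal set to zero. The covariances in the proof of Lemma A.2 give $\mathrm{tr}(\mathbb A^2)=n^2p\{1+o_p(1)\}$. Counting closed walks of length four gives $E\,\mathrm{tr}(\mathbb A^4)=O(n^3p^2+n^4p)$. Thus $\mathrm{tr}(\mathbb A^4)=o_p\{\mathrm{tr}^2(\mathbb A^2)\}$.

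For $\zeta\sim N(0,I_n)$, it follows that $\zeta^{\mathrm T}\mathbb A\zeta/(n\sqrt{2p})$ is asymptotically standard normal given the covariates. Centering $\zeta$ changes $\zeta^{\mathrm T}\mathbb A\zeta$ by only $O_p(\sqrt{np})$. With or without centering, the simulated denominator is $np\{1+o_p(1)\}$. The critical value for $(p/2)^{1/2}(\widehat S_n-1)$ is therefore $z_\alpha+o_p(1)$.

It remains to find the order of $\Lambda$. Put $\gamma=2f(\theta)-f(2\theta)=\kappa_1(\theta)/2\in[0,1)$, and apply Lemma A.1 to each half of the sample. On each half, the squared cosine between the response vector and the vector of ones is $n^{\gamma-1+o_p(1)}=o_p(1)$. Whatever the value of $\hat\mu$, the sum of $w_i^2$ over each half is then $B\,n^{o_p(1)}$, where
$$
B=e^{2b}n^{f(2\theta)}+n\hat\mu^2.
$$
Now $\sigma^2$ is at least the product of the two half sums and at most $(\sum w_i^2)^2$. Hence
$$
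\sigma=B\,n^{o_p(1)},\qquad \omega=n^{o_p(1)},\qquad \sum w_i^2Z_i^2\le B\,n^{o_p(1)}.\tag{A.2}
$$

For (b), Lemma A.1 gives
$$
\Big(\sum w_iZ_i\Big)^2\le e^{2b}n^{2f(\theta)+o_p(1)}+O_p(n)\,\hat\mu^2.
$$
By (A.2), $|\Lambda|\le n^{\gamma-\kappa/2+o_p(1)}=o_p(1)$. The two bounds follow from (A.1), Lemma A.2 and $\omega\le1$.

For (a), we have $\theta<1$ and $\gamma>0$. All three choices satisfy $0\le\hat\mu\le e^bn^{\theta^2+o_p(1)}$. Since $1+2\theta^2<f(2\theta)$, we get $B=e^{2b}n^{f(2\theta)+o_p(1)}$. Also, $\hat\mu\sum Z_i$ is negligible against $\sum Y_iZ_i=e^bn^{1+\theta^2+o_p(1)}$. Thus $\Lambda$ and $\omega\Lambda$ are both $n^{\gamma-\kappa/2+o_p(1)}$, and both statistics in (A.1) tend to $+\infty$ in probability. $\square$

**Proof of Theorem 2**

Let $Z\sim N(0,1)$. Given $Z$, set $Z'=s-Z$ with probability $L(Z)/\{1+L(Z)\}$, and $Z'=Z$ otherwise. Because $\phi(s-z)=\phi(z)L(z)$, the sub-density of $Z$ on the event of a reflection is
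$$
j(z)=\frac{\phi(z)\phi(s-z)}{\phi(z)+\phi(s-z)}.
$$
This is invariant under $z\mapsto s-z$. Hence $(Z,Z')$ is exchangeable and $Z'\sim N(0,1)$. Since $L(s-z)=1/L(z)$, exchangeability gives
$$
E\{L(Z)\mid Z'=z\}=\frac{L(z)}{1+L(z)}+\frac{L(z)}{1+L(z)}\cdot\frac1{L(z)}=1.
$$

Given $(Z,Z')$, draw $Y$ from $F_{\mu L(Z)}$, and let $\xi\sim N(0,I_p)$ be independent of these variables. For a unit vector $v$, set
$$
X=Zv+(I_p-vv^{\mathrm T})\xi,\qquad X'=Z'v+(I_p-vv^{\mathrm T})\xi.
$$
Then $(X,Y)\sim P_{b,sv}$, while $(X',Y)$ has the law $Q_v$ of (4.1). The response is the same in both pairs and $E(Y\mid X')=\mu$, so $Q_v\in\mathscr P_0(b,s)$.

Substituting $z=s/2+u/s$ gives
$$
j(z)=\frac{\phi(s/2)\,e^{-u^2/(2s^2)}}{2\cosh(u/2)}\le\frac{\phi(s/2)}{2\cosh(u/2)}.
$$
The integrals of $1/\{2\cosh(u/2)\}$ and $u^2/\{2\cosh(u/2)\}$ over the real line are $\pi$ and $\pi^3$. A reflection moves $Z$ by $2|u|/s$. Therefore
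$$
\mathrm{pr}(Z\ne Z')\le\pi s^{-1}\phi(s/2),\qquad E(Z-Z')^2\le4\pi^3s^{-3}\phi(s/2).
$$

Take $n$ independent copies of this construction. The two samples differ with probability at most $n\pi s^{-1}\phi(s/2)\le2m_n$, which proves (a).

For (b), let $v$ be uniform on the sphere and condition on all the $(Y_i,Z_i,Z_i')$. The two covariate matrices then have the laws in Lemma A.3. Convexity of $\mathrm{TV}$, the Cauchy–Schwarz inequality and $E(Z+Z')^2\le4$ give
$$
\mathrm{TV}\Big(\int P_{b,sv}^{\otimes n}dv,\int Q_v^{\otimes n}dv\Big)\le2n\left\{\frac{E(Z-Z')^2}{p-n}\right\}^{1/2}.\tag{A.3}
$$
The right side is at most $4\pi^{3/2}(2\pi)^{-1/4}\{p_n^*/(p-n)\}^{1/2}$, and this constant is less than $15$. $\square$

**Proof of Proposition 1**

We adapt the classical representation of a centered distribution as a mixture of two-point distributions. Let now $L(z)=g(b+sz)/\mu$ and $c=E\{L(Z)-1\}_+=E\{1-L(Z)\}_+>0$. On the set $\{L(x)<1<L(y)\}$, define the measure
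$$
J(dx,dy)=\frac{\{1-L(x)\}\{L(y)-1\}}{c\,\{L(y)-L(x)\}}\,\phi(x)\phi(y)\,dx\,dy.
$$
Each factor in the numerator is at most $L(y)-L(x)$. The marginals of $J$ are therefore dominated by the normal distribution restricted to $\{L<1\}$ and $\{L>1\}$, respectively. In particular, $J$ has mass at most $a$.

Add $J$ to its transpose and place the remaining normal mass on the diagonal. This defines an exchangeable pair $(Z,Z')$ with standard normal marginals and $q=\mathrm{pr}(Z\ne Z')\le2a$. Integrating $L(y)-L(x)$ against $J$ in either variable gives $E\{L(Z)-L(Z')\mid Z'\}=1-L(Z')$. Thus $E\{L(Z)\mid Z'\}=1$, and (A.3) holds as before.

By Jensen's inequality and $E\exp(Z^2/4)=\sqrt2$, we have $E(Z^2\mid Z\ne Z')\le4\log(\sqrt2/q)$. Hence
$$
E(Z-Z')^2\le16q\log(e/q)\le32a\log(e/a).
$$
Substitution in (A.3) proves the proposition. $\square$

**Proof of Theorem 3**

Condition on block $I_0$. If $a=0$, the test almost surely accepts, so assume $a>0$.

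We first prove (5.1). The function $h(X)=\mathrm{pr}(Y>2\mu\mid X)$ lies in $[0,1/2]$. If $a=1/2$, then $h$ is constant and $\eta=0$. Otherwise put $\tau=z_{2a}$. For every unit vector $u$,
$$
a(u^{\mathrm T}\eta-\tau)=E\{h(X)(u^{\mathrm T}X-\tau)\}\le\tfrac12E(u^{\mathrm T}X-\tau)_+=\tfrac12\phi(\tau)-a\tau .
$$
This gives (5.1).

The following variance bounds use only $X\sim N(0,I_p)$, so they also hold under the alternative. Let $\nu=E\{1(Y>t_0)X\}$. Then $\|\nu\|\le1/2$, and $\hat\nu_j$ has mean $\nu$ and covariance matrix at most $I_p/k$. For independent vectors with means $\nu_1,\nu_2$ and covariance matrices $\Sigma_1,\Sigma_2$, the inner product has variance
$$
\nu_1^{\mathrm T}\Sigma_2\nu_1+\nu_2^{\mathrm T}\Sigma_1\nu_2+\mathrm{tr}(\Sigma_1\Sigma_2).
$$
Hence
$$
E(\hat\nu_1^{\mathrm T}\hat\nu_2)=\|\nu\|^2,\qquad \mathrm{var}(\hat\nu_1^{\mathrm T}\hat\nu_2)\le(k+p)/k^2.\tag{A.4}
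$$

Put $\ell=4\log(2/a)$. Jensen's inequality, with $E\exp\{(u^{\mathrm T}X)^2/4\}=2^{1/2}$ and $E\exp(\|X\|^2/4)=2^{p/2}$, yields
$$
E\{(u^{\mathrm T}X)^2\mid Y>2\mu\}\le\ell,\qquad E(\|X\|^2\mid Y>2\mu)\le2p+\ell.
$$
In particular, $\|\eta\|^2\le\ell$. Given $N\ge1$, $\hat\eta$ is the average of $N$ independent draws from the law of $X$ given $Y>2\mu$, and is independent of $\hat\nu_1$. Since $N\le k$,
$$
E(\hat\nu_1^{\mathrm T}\hat\eta\mid N)=\nu^{\mathrm T}\eta,\qquad
\mathrm{var}(\hat\nu_1^{\mathrm T}\hat\eta\mid N)\le\frac\ell{4N}+\frac\ell k+\frac{2p+\ell}{kN}\le\frac{3\ell+2p/k}N.\tag{A.5}
$$

Consider the three events
$$
\underline a>a,\qquad \|\nu\|>\bar r,\qquad \hat\nu_1^{\mathrm T}\hat\eta-\nu^{\mathrm T}\eta>\left\{\frac{3(3\ell+2p/k)}{\alpha N}\right\}^{1/2},
$$
each intersected with $\{N\ge1\}$. Each has probability at most $\alpha/3$: the first by the definition of $\underline a$, and the others by (A.4), (A.5) and Chebyshev's inequality. If $N\ge1$ and none of them occurs, then $\nu^{\mathrm T}\eta\le\|\nu\|M(2a)\le\bar rM(2\underline a)$ and $3\ell\le12\log(2/\underline a)$. The inequality (5.2) then fails. $\square$

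**Proof of Theorem 4**

The test is rotation invariant, so its power depends on $\beta$ only through $s$. For use in Theorem 5, we allow the threshold $t=2\rho\mu$ in place of $2\mu$, where $\rho\in[1,3]$ may depend on block $I_0$. The quantities $a$ and $\eta$ refer to this threshold, and all estimates below are uniform in $\rho$. Given $I_0$, we have $\nu=rv$ with $r=E\{Z\,1(Y>t_0)\}$, and $\eta=E(Z\mid Y>t)\,v$.

We first find the limit of $r$. For fixed $z>0$, Lemma A.4 with $\delta=1/2$ shows that $1(Y>e^{b+sz})=1(Z>z)$ with probability tending to one. For each small $\epsilon>0$, the quartile $t_0$ therefore lies between the two values $\exp\{b+s(z_{1/4}\pm\epsilon)\}$ with probability tending to one. For such $t_0$, the indicators $1(Y>t_0)$ and $1(Z>z_{1/4})$ differ with probability at most $\epsilon+o(1)$. By the Cauchy–Schwarz inequality,
$$
r\to\phi(z_{1/4})>0\quad\text{in probability.}\tag{A.6}
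$$
This step uses only Assumptions 2.1–2.3.

Next write $t=e^{b+sz}$ with $z=s/2+s^{-1}\log(2\rho)$, and put $a^*=\bar\Phi(z)\asymp m_n/n$. Apply Lemma A.4 with $\delta=s^{-4}$. Since $\phi(z)\asymp sa^*$ and $t\ge e^{s^2/2}$,
$$
\mathrm{pr}\{1(Y>t)\ne1(Z>z)\}=O\{s^{-5}\phi(z)+s^8e^{-s^2/2}\}=O(s^{-4}a^*).
$$
Thus $a=a^*\{1+O(s^{-4})\}$. Splitting the expectation at $|Z|=2s$ gives $E\{Z\,1(Y>t)\}=\phi(z)+O(s^{-3}a^*)$. As $M(a^*)\asymp s$, we obtain
$$
\nu^{\mathrm T}\eta=r\{M(a^*)+O(s^{-3})\}.\tag{A.7}
$$

Since $ka\asymp m_n\to\infty$, we have $N/(ka)\to1$ in probability. Chebyshev's inequality, applied to the equation defining $\underline a$, gives $k\underline a\ge N-(3N/\alpha)^{1/2}$. Hence $2\underline a\ge3a^*/2$ with probability tending to one.

Differentiation gives $-xM'(x)=M(x)-z_x$. By the Mills ratio expansion, this is asymptotic to $1/z_x$ as $x\to0$. Therefore
$$
M(a^*)-M(3a^*/2)=\{2\log(3/2)+o(1)\}/s.\tag{A.8}
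$$

It remains to show that the estimation errors are $o_p(1/s)$. Both $\log(2/a)$ and $\log(2/\underline a)$ are $O_p(s^2)$. By (A.5), the squares of $\hat\nu_1^{\mathrm T}\hat\eta-\nu^{\mathrm T}\eta$ and of the last term in (5.2) are both
$$
O_p\Big(\frac{s^2}{m_n}+\frac p{nm_n}\Big)=s^{-2}\,O_p\Big(\frac{s^4}{m_n}+\frac p{p_n^*}\Big)=o_p(s^{-2}).
$$
By (A.4) and (A.6), $\bar r-r=O_p\{(n+p)^{1/2}/n\}$. This is $o_p(s^{-2})$, because for large $n$
$$
s^4(n+p)/n^2\le s^4/m_n+se^{-s^2/8}\to0.
$$
Hence $(\bar r-r)M(3a^*/2)=o_p(1/s)$.

Combining these bounds with (A.6)–(A.8), the left side of (5.2) minus the right side is at least
$$
\{2\phi(z_{1/4})\log(3/2)+o_p(1)\}/s.
$$
This is positive with probability tending to one. $\square$

**Proof of Theorem 5**

Under a law in $\mathscr P_0^\circ$, the event $2\bar Y_0\ge E(Y)$ has probability at least $1-1/\log n$. On this event, Theorem 3 applies conditionally on $I_0$. This proves the size bound.

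Under $P_{b,\beta}$, choose $q\in(1,2]$ with $q(1-\varepsilon/2)<1$. Since $E(Y^q\mid X)\le C(1+\lambda^q)$ and $\mu\ge1$,
$$
E|Y/\mu-1|^q\le C\exp\{q(q-1)s^2/2\}.
$$
The inequality of von Bahr and Esseen (1965) states that $E|\sum V_i|^q\le2\sum E|V_i|^q$ for independent centered $V_i$. It gives
$$
\mathrm{pr}(|\bar Y_0/\mu-1|>1/2)\le C\exp\{(q-1)(qs^2/2-\log n)\}\le Cn^{-c}\tag{A.9}
$$
for some $c>0$. Thus $\rho=2\bar Y_0/\mu$ lies in $[1,3]$ with probability tending to one. Also $m_n/s^4\to\infty$, so the proof of Theorem 4 gives (a).

The bound (A.9) depends only on the marginal distribution of $Y$. Hence $\mathscr P_0(b,s)\subset\mathscr P_0^\circ$ for large $n$. Since $p_n^*/n\to\infty$, part (b) follows from Theorem 2(b). $\square$
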